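# Multi-model Online Conformal Prediction on a Query Budget: Exact Coverage and Minimax Regret from a Few Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal prediction turns a black-box model into prediction sets that miss the true label a prescribed fraction $\alpha$ of the time. When $M$ models are available but only $N$ can be consulted per round, an algorithm must learn both which model to use and at which level. For this problem, Hajihashemi & Shen (2025) obtained coverage error $O(T^{-1/4}\log T)$ and pinball regret $O(MT^{3/4})$ over $T$ rounds. We give an algorithm with zero coverage error and regret $O(\sqrt{\alpha T(M/N+\ln M)})$, and we prove that this order is optimal jointly in $\alpha$, $T$, $M$ and $N$. On every run, the number of misses differs from $\alpha T$ by less than one. For $N\ge2$, the same guarantees hold without ever seeing a label: it suffices to learn $N$ bits per round, each saying whether one set covered. With a single bit per round, the optimal regret rises to $\Theta(M^{1/3}(\alpha T)^{2/3})$, which is still below the earlier bound.

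## 1 Introduction

A prediction is more useful when it comes with a set of plausible labels and a guarantee on how often that set is wrong. Conformal prediction supplies such sets for any model when the data are exchangeable (Vovk et al., 2005). On a drifting stream, the level of the set can be adjusted online so that the fraction of misses still approaches a target $\alpha$ (Gibbs & Candès, 2021).

The quality of the sets depends on the model, and the best model is rarely known in advance. Keeping $M$ candidates helps, but evaluating all of them in every round is expensive. Hajihashemi & Shen (2025) therefore let a random bipartite graph pick at most $N$ candidates per round. Their algorithms, GMOCP and EGMOCP, have the guarantees in the first row of Table 1. Their coverage and regret bounds are proved with different step sizes, neither improves as $N$ grows, and no lower bound accompanies them.

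This paper determines the optimal regret for that problem. It also does so for a harder version, in which the label is withheld and only coverage bits are returned.

**Table 1.** Guarantees for $\alpha\le1/2$. The $\Theta$ entries are minimax rates with universal constants, capped at $\alpha T$.

| Method | Feedback per round | Coverage error | Regret |
|---|---|---|---|
| GMOCP, EGMOCP | label and $N$ models | $O(T^{-1/4}\log T)$ | $O(MT^{3/4})$ |
| This paper | label and $N\ge1$ models | $0$ | $\Theta(\sqrt{\alpha T(M/N+\ln M)})$ |
| This paper | $N\ge2$ bits | $0$ | $\Theta(\sqrt{\alpha T(M/N+\ln M)})$ |
| This paper | one bit | $0$ | $\Theta(M^{1/3}(\alpha T)^{2/3})$ |

**Related work:** For one model, pinball regret and coverage are studied by Bhatnagar et al. (2023) and Ramalingam et al. (2025), and the cost of enforcing coverage by Gui et al. (2026). For several models, Hajihashemi & Shen (2024) obtain $O(\sqrt T)$ regret and Gasparin & Ramdas (2024) aggregate sets by voting. Both evaluate every model in every round. Hajihashemi & Shen (2026) evaluate GMOCP further without new bounds. Gollapudi et al. (2026) work with coverage bits, but their efficiency benchmark is expected cost on i.i.d. data. We borrow their use of the full and empty sets as boundary actions. Adding a running sum of errors to a forecast goes back to Angelopoulos et al. (2023).

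Model selection on a budget is related to prediction with limited advice. For $M$ fixed experts, Seldin et al. (2014) prove regret $O(\sqrt{(M/N)T\ln M})$ and a lower bound $\Omega(\sqrt{MT/N})$. Here each expert is itself a learner that improves only when queried, as in Agarwal et al. (2017), and coverage must also be maintained. We use the gradient linearization of Kivinen & Warmuth (1997) and the square-root query distribution of Avner et al. (2012). Our regularizer adds the Shannon entropy to the Tsallis entropy underlying Audibert & Bubeck (2010), as in Zimmert & Seldin (2020).

These tools do not by themselves give the factor $\sqrt\alpha$. The small-loss bandit bounds that we know, such as that of Pogodin & Lattimore (2019), carry an extra logarithm. We avoid it with a device specific to coverage: each model's level is lowered by an amount that cancels the part of the estimation variance caused by its misses.

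**Contributions.**

**I)** We introduce **B**udgeted **M**ulti-model **O**nline **C**onformal **P**rediction (BMOCP). With one choice of parameters, it has exact coverage at the horizon, a coverage bound on every window, and regret $O(\sqrt{\alpha T(M/N+\ln M)})$ (Theorems 1 and 2).

**II)** We show that $N\ge2$ coverage bits per round give the same order of regret as the label and $N$ full models. One bit gives regret $O(M^{1/3}(\alpha T)^{2/3})$ (Theorem 3).

**III)** We prove matching lower bounds for all algorithms, whether or not they maintain coverage (Theorem 4).

## 2 Preliminaries

Fix $M\ge2$, $1\le N\le M$, a horizon $T$ and a target $\alpha\in(0,1/2]$. In round $t$, model $m\in[M]$ maps the input to a family of sets $C_t^m(a)\subseteq\mathcal Y$, indexed by a level $a\in[0,1]$. The sets shrink as $a$ grows, with $C_t^m(0)=\mathcal Y$ and $C_t^m(1)=\emptyset$. The empirical-quantile sets of GMOCP have this form. For the true label $Y_t$, define

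$$e_t^m(a)=\mathbb I\{Y_t\notin C_t^m(a)\},\qquad \bar\alpha_t^m=\sup\{a:e_t^m(a)=0\}.$$

The pinball loss is

$$L(\bar\alpha,a)=\max_{g\in\{-\alpha,\,1-\alpha\}}g\,(a-\bar\alpha).\tag{1}$$

For $\bar\alpha=\bar\alpha_t^m$, the maximum is attained at $g=e_t^m(a)-\alpha$.

The algorithm accesses the input only through the sets of the models it queries. It outputs $C_t^{\hat m_t}(\hat a_t)$ and incurs $err_t=e_t^{\hat m_t}(\hat a_t)$. We consider two kinds of feedback.

- **Label feedback.** The algorithm queries a set $S_t$ of at most $N$ models, may inspect their sets, and chooses $\hat m_t\in S_t$ and $\hat a_t$. It then sees $Y_t$, and hence $e_t^m(\cdot)$ and $\bar\alpha_t^m$ for $m\in S_t$. This is the feedback used by GMOCP, for any number of selective nodes.
- **Bit feedback.** The algorithm names at most $N$ pairs $(m,a)$, one of which is its output. It learns only the bits $e_t^m(a)$ for these pairs.

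Under label feedback we also allow a cost $c_t^m\in[0,\alpha]$, revealed for $m\in S_t$. Subsection 3.4 uses it to account for set size. Under bit feedback and in the lower bounds, $c_t^m=0$. With $f_t^m(a)=L(\bar\alpha_t^m,a)+c_t^m$, define

$$CovE(T)=\Big|\frac1T\sum_{t=1}^T\mathbb E[err_t]-\alpha\Big|,\qquad R(T)=\max_{m\in[M],\,u\in[0,1]}\mathbb E\sum_{t=1}^T\big(f_t^{\hat m_t}(\hat a_t)-f_t^m(u)\big).$$

For a fixed data sequence and zero costs, $R(T)$ is the stochastic regret of Hajihashemi & Shen (2025). Our upper bounds also allow the data of round $t$ to depend on all earlier rounds, though not on the algorithm's draws in round $t$. A model may therefore be calibrated only on the rounds in which it was queried.

## 3 Methodology

Subsection 3.1 describes how one weight vector selects both the model and the level. Subsection 3.2 generates the feedback graph and states the guarantees under label feedback. Subsection 3.3 treats bit feedback, and Subsection 3.4 brings in set size. Throughout,

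$$n=\max\{N-1,1\},\qquad \Lambda=\ln(2M)+\frac{3M}{n},$$

so that $M/N+\ln M\le\Lambda\le7(M/N+\ln M)$. The parameters are a coverage tolerance $K\ge1$, an exploration mass $\rho\in(0,1/2]$, and two numbers $\zeta$ and $\mu$ that depend on the feedback. Under label feedback, $\zeta=1$ and $\mu=0$.

### 3.1 Joint Model and Level Selection

Each model has two weights, one for each end of the range of levels. The weight vector $w_t$ lies in

$$\mathcal W=\Big\{w\in\mathbb R_{\ge0}^{[M]\times\{0,1\}}:\ \sum_{m,b}w(m,b)=1,\ \ w(m,0)\ge\frac\rho M\ \text{ for all }m\Big\}.$$

It determines a selection probability and a base level for each model:

$$p_t^m=w_t(m,0)+w_t(m,1),\qquad u_t^m=w_t(m,1)/p_t^m.$$

Let $Z_t=\sum_{i\le t}(err_i-\alpha)$, with $Z_0=0$. The level assigned to model $m$ is

$$a_t^m=\mathrm{clip}_{[0,1]}\big(u_t^m-\theta_t-s_t^m\big),\qquad \theta_t=\frac{2Z_{t-1}}K.\tag{2}$$

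The offset $\theta_t$ is shared by all models and corrects coverage. The shift $s_t^m$ is defined in (4) below. The weights are trained on the affine losses

$$\ell_t(m,u)=g_t^m\,(u-\bar\alpha_t^m)+c_t^m,\qquad g_t^m=e_t^m(a_t^m)-\alpha.\tag{3}$$

By (1), $\ell_t(m,u)\le f_t^m(u)$ for every $u$. Competing with the $2M$ endpoints $(m,b)$ therefore suffices to compete with every model at every level, and no discretization is needed.

### 3.2 Online Graph Generation

The graph has one selective node with at most $N$ edges. The first edge goes to the output model $\hat m_t\sim p_t$. The weights are updated from a set $O_t$ of models, which contains $m$ with probability $q_t^m$:

- If $N=1$, then $O_t=\{\hat m_t\}$ and $q_t^m=p_t^m$.
- If $N\ge2$, then $O_t$ is the set of models obtained in $N-1$ further independent draws from $\pi_t^m=\sqrt{p_t^m}/\sum_j\sqrt{p_t^j}$. Hence $q_t^m=1-(1-\pi_t^m)^{N-1}$.

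The queried set is $S_t=\{\hat m_t\}\cup O_t$. With $\lambda=\sqrt M/n$ and $\kappa(x)=\sqrt x/(\sqrt x+\lambda)$, put

$$r_t^m=\frac{\kappa(p_t^m)}{q_t^m},\qquad s_t^m=2\rho\,r_t^m+\mu.\tag{4}$$

Each $m\in O_t$ yields a *reading* $V_t^m(b)$ for $b\in\{0,1\}$. Under label feedback, $V_t^m(b)=\ell_t(m,b)$. The update is

$$\tilde\ell_t(m,b)=\frac{\mathbb I\{m\in O_t\}}{q_t^m}\,V_t^m(b),\qquad w_{t+1}=\arg\min_{w\in\mathcal W}\big\{\eta\langle w,\tilde\ell_t\rangle+D(w,w_t)\big\}.\tag{5}$$

Here $\eta=\zeta\rho/2$, and $D$ is the Bregman divergence of

$$\Phi(w)=\sum_{m,b}\Big(w(m,b)\ln w(m,b)-2\lambda\sqrt{w(m,b)}\Big).$$

The reason for the shift is as follows. Model $m$ contributes a variance term of at most $2\rho r_t^m(2\alpha+g_t^m)$ to the regret, weighted by $p_t^m$. Lowering its level by $2\rho r_t^m$ changes its linearized loss by $-2\rho r_t^mg_t^m$. The terms in $g_t^m$ cancel, and what remains is proportional to $\alpha$.

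**Algorithm 1 (BMOCP).** Let $w_1$ be uniform. Draw $k\in\{\lfloor\alpha T\rfloor,\lceil\alpha T\rceil\}$ with mean $\alpha T$. For $t=1,\dots,T$, set $d_t=k-\sum_{i<t}err_i$ and apply the first case that holds.

1. *Closing round.* If $d_t=0$, output $\mathcal Y$. If $d_t=T-t+1$, output $\emptyset$.
2. *Boundary round.* If $Z_{t-1}\ge K$, output $\mathcal Y$. If $Z_{t-1}\le-K$, output $\emptyset$.
3. *Learning round.* Generate the graph, output model $\hat m_t$ at level $a_t^{\hat m_t}$, and update by (5).

In cases 1 and 2, the output is level $0$ or $1$ of model 1, and $w_{t+1}=w_t$.

The first theorem concerns coverage (see Appendix A.1 for the proof).

**Theorem 1.** *For all data and every outcome of the random draws, BMOCP makes exactly $k$ errors, and every interval $I\subseteq[T]$ satisfies*

$$\Big|\sum_{t\in I}(err_t-\alpha)\Big|<2K+2.$$

*In particular, $|\sum_{t\le T}err_t-\alpha T|<1$ and $CovE(T)=0$.*

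Hajihashemi & Shen (2025) compute $\mathbb E[err_t]$ conditionally on the past. Under that reading, the sum of these terms differs from $k$ by a martingale with second moment at most $\alpha T$. The coverage error then has expectation at most $(1+\sqrt{\alpha T})/T$.

For the regret bounds we set

$$K=\sqrt{\frac{\alpha T}\Lambda},\qquad \rho=\sqrt{\frac{\Lambda}{3\zeta\alpha T}}.\tag{6}$$

**Theorem 2.** *Let $\alpha T\ge5\Lambda$. Under label feedback and for every $N\ge1$, BMOCP with parameters (6) satisfies*

$$R(T)\le9\sqrt{\Lambda\alpha T}.$$

The proof is in Appendix A.2. Closing rounds may be omitted: the same proofs then give the window bound, the regret bounds and $CovE(T)\le(K+1)/T$.

### 3.3 Learning from Coverage Bits

One bit gives the slope of a model's loss, but comparing models requires the value of the loss. We obtain it from the identity

$$L(\bar\alpha_t^m,a)=(1-\alpha)\int_0^ae_t^m(x)\,dx+\alpha\int_a^1\big(1-e_t^m(x)\big)\,dx.\tag{7}$$

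Let $\zeta\in(0,1/3]$. Each $m\in O_t$ is probed once, at an independent random level $x$. Writing $a=a_t^m$ and $e=e_t^m$, the probe and its reading are as follows.

| Probe | Probability | Level $x$ | Reading $V_t^m(b)$ |
|---|---|---|---|
| down | $\zeta$ | uniform on $[0,a]$ | $(1-\alpha)\,a\,e(x)/\zeta$ |
| up | $\alpha\zeta$ | uniform on $[a,1]$ | $(1-a)(1-e(x))/\zeta$ |
| stay | $1-\zeta-\alpha\zeta$ | $a$ | $(e(a)-\alpha)(b-a)/(1-\zeta-\alpha\zeta)$ |

Random thresholds are used in a similar way in bilateral trade (Azar et al., 2022). The unequal probabilities of the down and up probes give the right dependence on $\alpha$.

For $N\ge2$, the output is chosen as before, so the output and the probes use at most $N$ bits together. We take $\zeta=1/3$ and $\mu=0$.

For $N=1$, the probe must itself be the output, so a learning round outputs model $\hat m_t$ at the probe level $x$. We take $\zeta=\frac12(\Lambda/(\alpha T))^{1/3}$ and $\mu=4\zeta$.

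**Theorem 3.** *Let $\alpha T\ge5\Lambda$. Under bit feedback, BMOCP with parameters (6) satisfies the conclusions of Theorem 1, and*

$$R(T)\le\begin{cases}14\sqrt{\Lambda\alpha T},&N\ge2,\\[2pt] 16\,\Lambda^{1/3}(\alpha T)^{2/3}\le26\,M^{1/3}(\alpha T)^{2/3},&N=1.\end{cases}$$

The proof is also in Appendix A.2.

### 3.4 Accounting for Set Size

EGMOCP feeds set sizes into its weights, but its regret bound concerns only the pinball loss. In Theorem 2, size can enter the regret itself. For classification, one may take $c_t^m=\alpha|C_t^m(\alpha)|/|\mathcal Y|$.

For regression, suppose that model $m$ predicts $\hat y_t^m$ with absolute error at most $B$. Let its set at level $a\in(0,1)$ be the interval centered at $\hat y_t^m$ with half-width $\delta=B(1-a)$. Taking $c_t^m=\alpha(1-\bar\alpha_t^m)$ gives

$$\frac{2B}{\alpha}f_t^m(a)=2\delta+\frac2\alpha\max\{|Y_t-\hat y_t^m|-\delta,\,0\}.$$

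This is the interval score (Gneiting & Raftery, 2007), with levels $0$ and $1$ scored as half-widths $B$ and $0$. By Theorem 2, the expected average interval score exceeds that of the best model with the best fixed width by at most $18B\sqrt{\Lambda/(\alpha T)}$.

## 4 Lower Bounds

The next theorem shows that none of the three regret rates can be improved (see Appendix A.3 for the proof).

**Theorem 4.** *Let $M\ge2$, $1\le N\le M$, $T\ge1$ and $\alpha\in(0,1/2]$.*

*(a) For every randomized algorithm with label or bit feedback, there is a fixed sequence of labels and nested set families on which*

$$R(T)\ge\frac1{80}\min\Big\{\alpha T,\ \sqrt{\alpha T(M/N+\ln M)}\Big\}.$$

*(b) For every randomized algorithm with bit feedback and $N=1$, there is such a sequence on which*

$$R(T)\ge\frac1{128}\min\Big\{\alpha T,\ M^{1/3}(\alpha T)^{2/3}\Big\}.$$

When $\alpha T<5\Lambda$, one can output $\emptyset$ with probability $\alpha$ and $\mathcal Y$ otherwise. This has $CovE(T)=0$ and expected pinball loss at most $2\alpha T$. Together with Theorems 1–3, it shows that **the bounds of Theorem 4 are the minimax pinball regret up to universal constants, for all $M$, $N$, $T$ and $\alpha\le1/2$, with or without the constraint $CovE(T)=0$.** The bound in (a) is tight in every case except that of (b).

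Two consequences follow. About $M/\ln M$ bits per round give the same order of regret as seeing the label and all $M$ models. Also, the exponent $2/3$ in (b) is caused by model selection, since with a single model one bit is a subgradient and gives $O(\sqrt T)$ regret.

## 5 Conclusion

We determined the minimax pinball regret of multi-model online conformal prediction on a query budget, and showed that exact coverage does not change its order. Labels can be replaced by coverage bits at constant cost if and only if at least two bits are available per round.

The results have limits. BMOCP needs the horizon, and it has not been tested experimentally. The lower bounds range over all nested set families, which is the class covered by the upper bounds. We do not claim that the window tolerance $K$ is optimal. Finally, we bound expected regret against each fixed comparator. For a comparator chosen in hindsight against an adaptive adversary, the bandit results of Bacchiocchi et al. (2026) suggest that an extra logarithmic factor is needed.

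## A Proofs

### A.1 Proof of Theorem 1

The inequalities $0\le d_t\le T-t+1$ hold at $t=1$. If both are strict at time $t$, then both hold at time $t+1$ whatever the outcome. If one is an equality, the closing rule keeps it an equality. Hence $d_{T+1}=0$, so there are exactly $k$ errors, $|Z_T|<1$ and $\mathbb EZ_T=0$. Moreover, the closing rounds form a final segment $\tau+1,\dots,T$ in which the same set is always output.

We show by induction that $|Z_t|<K+1$ for $t\le\tau$. Every step of $Z$ has length less than one. If $|Z_{t-1}|<K$, the claim follows at once. Otherwise round $t$ is a boundary round, and the step is toward zero.

After time $\tau$, the sequence $Z_t$ moves monotonically to $Z_T\in(-1,1)$. Thus $|Z_t|<K+1$ for all $t$. The sum over an interval is the difference of two values of $Z$, which gives the window bound. Nothing in this argument depends on what is output in learning rounds, so it also covers bit feedback. ∎

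### A.2 Proof of Theorems 2 and 3

Let $\mathcal L$ be the set of learning rounds. Whether $t\in\mathcal L$ is known before round $t$. Let $\mathbb E_t$ be the expectation over the draws of round $t$, given the past and the data of round $t$. Write

$$g_t=err_t-\alpha,\qquad f_t=f_t^{\hat m_t}(\hat a_t),\qquad h_t^m=\alpha+e_t^m(a_t^m)=2\alpha+g_t^m.$$

We first prove four lemmas, dropping the index $t$ when a single learning round is considered.

**Lemma 1.** *For all $m$ and $b$,*

$$\mathbb E_t\tilde\ell(m,b)=\ell(m,b),\qquad|\tilde\ell(m,b)|\le\frac1{\zeta q^m},\qquad\mathbb E_t\tilde\ell(m,b)^2\le\frac{2h^m}{\zeta q^m}.$$

**Proof.** The randomness of a probe is independent of $O_t$. It therefore suffices to show that $V=V^m(b)$ has mean $\ell(m,b)$, that $|V|\le1/\zeta$, and that $\mathbb E_tV^2\le2h^m/\zeta$.

Under label feedback, $\zeta=1$ and $|V|\le|g^m|+\alpha\le1$. If $e^m(a^m)=1$, then $V^2\le1\le2h^m$. Otherwise $V^2\le4\alpha^2\le2\alpha=2h^m$.

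Under bit feedback, (7) shows that the down and up probes together contribute $L(\bar\alpha^m,a^m)=g^m(a^m-\bar\alpha^m)$ to the mean. The stay probe contributes $g^m(b-a^m)$. The total is $\ell(m,b)$.

The stay probability is at least $1/2\ge\zeta$, so $|V|\le1/\zeta$. A down probe satisfies $e^m(x)\le e^m(a^m)$, and $(g^m)^2\le h^m$. Hence

$$\mathbb E_tV^2\le\frac{e^m(a^m)}\zeta+\frac\alpha\zeta+2(g^m)^2\le\frac{2h^m}\zeta.\qquad∎$$

**Lemma 2.** *We have $r^m\le1/\rho$ for every $m$, and $\sum_mp^mr^m\le1$.*

**Proof.** By Cauchy–Schwarz, $\sum_j\sqrt{p^j}\le\sqrt M$.

If $N\ge2$, this gives $n\pi^m\ge\sqrt{p^m}/\lambda$. Since $(1-\pi)^n\le1/(1+n\pi)$,

$$q^m\ge\frac{n\pi^m}{1+n\pi^m}\ge\kappa(p^m).$$

Thus $r^m\le1$, which implies both claims.

If $N=1$, then $q^m=p^m\ge\rho/M$ and $\kappa(p^m)\le\sqrt{p^m/M}$. Therefore $r^m\le(Mp^m)^{-1/2}\le\rho^{-1/2}\le1/\rho$. Also $\sum_mp^mr^m\le\sum_m\sqrt{p^m/M}\le1$. ∎

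**Lemma 3.** *Let $Q_t=2\eta\sum_{m,b}w_t(m,b)\,\kappa(p_t^m)\,\tilde\ell_t(m,b)^2$. For every $v\in\mathcal W$,*

$$\sum_{t\in\mathcal L}\langle w_t-v,\tilde\ell_t\rangle\le\frac\Lambda\eta+\sum_{t\in\mathcal L}Q_t.$$

**Proof.** The partial derivatives of $\Phi$ tend to $-\infty$ at zero, so all iterates have positive coordinates. First-order optimality in (5) gives

$$\eta\langle w_t-v,\tilde\ell_t\rangle\le D(v,w_t)-D(v,w_{t+1})+\big[\eta\langle w_t-w_{t+1},\tilde\ell_t\rangle-D(w_{t+1},w_t)\big].\tag{8}$$

We bound the bracket one coordinate at a time. Let $x$ and $y$ be the old and new weights of $(m,b)$. Put $z=\eta\tilde\ell_t(m,b)$ and $\xi=\sqrt y-\sqrt x$. This coordinate contributes to $D(w_{t+1},w_t)$ the amount

$$y\ln\frac yx-y+x+\frac{\lambda\xi^2}{\sqrt x}\ \ge\ \xi^2+\frac{\lambda\xi^2}{\sqrt x}=\frac{\xi^2}{\kappa(x)},$$

where we used $\ln(y/x)\ge2(1-\sqrt{x/y})$.

The function $\kappa$ is increasing and $x\le p_t^m$. Lemmas 1 and 2 therefore give $|z|\kappa(x)\le\rho r_t^m/2\le1/2$. Since $x-y=-2\sqrt x\,\xi-\xi^2$, the coordinate contributes to the bracket at most

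$$-2z\sqrt x\,\xi-\Big(\frac1{\kappa(x)}+z\Big)\xi^2\le\frac{z^2x\,\kappa(x)}{1+z\kappa(x)}\le2z^2x\,\kappa(p_t^m).$$

So the bracket is at most $\eta Q_t$.

Now sum (8) over $\mathcal L$. The divergences telescope, because the weights do not change in other rounds. As $w_1$ is uniform and $\Phi\le0$ on $\mathcal W$,

$$D(v,w_1)=\Phi(v)-\Phi(w_1)\le\ln(2M)+2\lambda\sqrt{2M}\le\Lambda.\qquad∎$$

The next lemma contains the cancellation produced by the shift.

**Lemma 4.** *In every learning round,*

$$\mathbb E_t[f_t+\theta_tg_t+Q_t]\le\langle w_t,\ell_t\rangle+2\alpha(2\rho+\mu).$$

**Proof.** Put $\Psi^m(x)=f^m(x)+\theta(e^m(x)-\alpha)$, so that $f_t+\theta_tg_t=\Psi^{\hat m}(\hat a)$. We claim that

$$\mathbb E_t\Psi^{\hat m}(\hat a)\le\sum_mp^m\big(\Psi^m(a^m)+\mu h^m\big).\tag{9}$$

This is an equality, with $\mu=0$, except under bit feedback with $N=1$. In that case we use that $|\theta|<2$ and that the slopes of $f^m$ lie in $[-\alpha,1]$. A down probe increases $\Psi^m$ by at most $\alpha+2e^m(a^m)$, and an up probe increases it by at most $3$. The expected increase is at most

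$$\zeta\big(\alpha+2e^m(a^m)\big)+3\alpha\zeta\le4\zeta h^m=\mu h^m,$$

which proves (9).

If (2) clips at $0$, then $g^m<0$, and if it clips at $1$, then $g^m>0$. In all cases, $g^ma^m\le g^m(u^m-\theta-s^m)$. By (1) and (3),

$$\Psi^m(a^m)=g^m(a^m-\bar\alpha^m)+c^m+\theta g^m\le\ell(m,u^m)-s^mg^m.\tag{10}$$

Lemma 1 and $\eta=\zeta\rho/2$ give

$$\mathbb E_tQ_t\le2\rho\sum_mp^mr^mh^m.\tag{11}$$

Since $\ell(m,\cdot)$ is affine, $\sum_mp^m\ell(m,u^m)=\langle w,\ell\rangle$. Combining (9)–(11) with $s^m=2\rho r^m+\mu$, we obtain

$$\mathbb E_t[f_t+\theta_tg_t+Q_t]\le\langle w,\ell\rangle+\sum_mp^ms^m(h^m-g^m)=\langle w,\ell\rangle+2\alpha\sum_mp^ms^m.$$

By Lemma 2, $\sum_mp^ms^m\le2\rho+\mu$. ∎

**Learning rounds.** Fix a comparator $(m,u)$. Let $v$ put mass $(1-\rho)(1-u)$ on $(m,0)$, mass $(1-\rho)u$ on $(m,1)$, and an additional mass $\rho/M$ on each $(j,0)$. Then $v\in\mathcal W$. We have $\ell_t(m,u)\le f_t^m(u)$, $f_t^m(u)\ge0$ and $\ell_t(j,0)\le2\alpha$. Hence

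$$\langle v,\ell_t\rangle\le f_t^m(u)+2\rho\alpha.$$

Take expectations in Lemma 3, using that $\tilde\ell_t$ is unbiased, and apply Lemma 4. This gives

$$\mathbb E\sum_{t\in\mathcal L}(f_t+\theta_tg_t)\le\mathbb E\sum_{t=1}^Tf_t^m(u)+\frac{2\Lambda}{\zeta\rho}+(6\rho+2\mu)\alpha T.\tag{12}$$

**Boundary and closing rounds.** The output $\mathcal Y$ has $f_t\le2\alpha$, and the output $\emptyset$ has $f_t\le1\le2(1-\alpha)$. In both cases, $f_t\le2|g_t|$.

In a boundary round, $\theta_tg_t\le-2|g_t|$, so $f_t+\theta_tg_t\le0$. The sum on the left of (12) may therefore be extended to all $t\le\tau$.

In the closing rounds, all $g_t$ have the same sign. By Appendix A.1,

$$\sum_{t>\tau}f_t\le2|Z_T-Z_\tau|\le2K+4.\tag{13}$$

**The offset.** We have $2Z_{t-1}g_t=Z_t^2-Z_{t-1}^2-g_t^2$ and $g_t^2=\alpha(1-\alpha)+(1-2\alpha)g_t$. Therefore

$$-\sum_{t\le\tau}\theta_tg_t=\frac{\alpha(1-\alpha)\tau+(1-2\alpha)Z_\tau-Z_\tau^2}K\le\frac{\alpha T+1/4}K.\tag{14}$$

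Adding (12)–(14) yields, for every $K\ge1$ and $\rho\in(0,1/2]$,

$$R(T)\le\frac{2\Lambda}{\zeta\rho}+(6\rho+2\mu)\alpha T+\frac{\alpha T+1/4}K+2K+4.\tag{15}$$

**Tuning.** Let $\alpha T\ge5\Lambda$ and use (6). Then $K\ge\sqrt5$. For $\zeta\in\{1,1/3\}$, we have $\rho^2\le1/5$. For the one-bit choice, $\zeta\le\frac12\,5^{-1/3}<\frac13$ and $\rho^2\le\frac23\,5^{-2/3}<\frac14$. All parameters are therefore admissible.

Since $\Lambda>4.3$, we have $\sqrt{\Lambda\alpha T}>9$. The terms of (15) involving $K$, together with the constant $4$, sum to at most $2\sqrt{\Lambda\alpha T}$. Thus

$$R(T)\le4\sqrt{3\Lambda\alpha T/\zeta}+2\mu\alpha T+2\sqrt{\Lambda\alpha T}.$$

The choice $(\zeta,\mu)=(1,0)$ gives Theorem 2, and $(\zeta,\mu)=(1/3,0)$ gives the first bound of Theorem 3. For one bit, the right side is at most $(4\sqrt6+4+2)\Lambda^{1/3}(\alpha T)^{2/3}$, and $\Lambda\le4M$. This gives the second bound. ∎

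### A.3 Proof of Theorem 4

Both parts hide one slightly better model, following Auer et al. (2002). In part (b), informative actions are also costly, as in Alon et al. (2015).

The data are drawn independently of the algorithm. A lower bound on the average regret therefore implies the same bound for some fixed sequence. Let $P_j$, for $j\in[M]$, be the law of the algorithm's random seed and observations when model $j$ is the better one. Let $P_0$ be this law when no model is better. Define

$$\omega=\frac1{MT}\sum_{j=1}^M\mathbb E_j\,\#\{t:\hat m_t=j\}.$$

**Lemma 5.**

$$\omega\le\frac12+\Big(\frac1{2M}\sum_jKL(P_0\|P_j)\Big)^{1/2},\qquad \omega\ln M\le\ln2+\frac1M\sum_jKL(P_j\|P_0).$$

**Proof.** Draw $J\in[M]$ and $U\in[T]$ uniformly and independently. The event $\{\hat m_U=J\}$ has probability $\omega$ when the run follows $P_J$. It has probability $1/M\le1/2$ when the run follows $P_0$. The first claim is Pinsker's inequality for these two joint laws. The second follows from data processing and $kl(\omega,1/M)\ge\omega\ln M-\ln2$, where $kl$ is the Bernoulli divergence. ∎

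Below we use the chain rule for $KL$ and the bound $kl(x,y)\le(x-y)^2/(y(1-y))$.

**Part (a).** Bit feedback can be simulated from label feedback, so we consider only the latter. Put

$$\Gamma=\min\big\{\alpha T,\ \max\{M/N,\ln M\}\big\},\qquad\varepsilon=\frac14\sqrt{\frac{\alpha(1-\alpha)\Gamma}T}\le\frac\alpha4.$$

Draw all $\bar\alpha_t^m\in\{0,1\}$ independently. The value $0$ has probability $\alpha-\varepsilon$ for the better model and $\alpha$ for the others.

We realize these values so that the sets and the label reveal nothing extra. Take $\mathcal Y=\{0,1\}^M$ and independent uniform inputs $X_t\in\{0,1\}^M$. Let $C_t^m(a)=\{y:y_m=X_{t,m}\}$ for $0<a<1$, and let $Y_{t,m}=X_{t,m}$ exactly when $\bar\alpha_t^m=1$.

Before predicting, the algorithm sees only $(X_{t,m})_{m\in S_t}$, which is independent of $\bar\alpha_t$. The label then reveals $(\bar\alpha_t^m)_{m\in S_t}$. Its remaining coordinates are independent uniform bits.

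Suppose $\Pr(\bar\alpha=0)=\vartheta\le\alpha$. The expected loss at level $a$ is $\vartheta(1-\alpha)a+(1-\vartheta)\alpha(1-a)$. Its minimum is $(1-\alpha)\vartheta$, attained at $a=1$. The regret against $(j,1)$ under $P_j$, averaged over $j$, is therefore at least $(1-\alpha)\varepsilon T(1-\omega)$.

One query to model $j$ contributes at most $2\varepsilon^2/(\alpha(1-\alpha))=\Gamma/(8T)$ to either divergence between $P_0$ and $P_j$. There are two cases.

- Suppose $M/N\ge\ln M$. There are at most $NT$ queries in total, so $\frac1M\sum_jKL(P_0\|P_j)\le\Gamma N/(8M)\le1/8$. Lemma 5 gives $\omega\le3/4$.
- Suppose $M/N<\ln M$. Then $M\ge3$ and $KL(P_j\|P_0)\le\Gamma/8\le(\ln M)/8$. Lemma 5 gives $\omega\le\ln2/\ln3+1/8<4/5$.

In both cases the regret is at least $(1-\alpha)^{3/2}\sqrt{\alpha T\Gamma}/20$. The claim follows from $1-\alpha\ge1/2$ and $\max\{M/N,\ln M\}\ge(M/N+\ln M)/2$.

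**Part (b).** Put $\varepsilon=\frac1{16}\min\{1,(M/(\alpha T))^{1/3}\}$. Draw all $\bar\alpha_t^m\in\{0,\frac12,1\}$ independently. The three values have probabilities $(\frac34,\frac18+\varepsilon,\frac18-\varepsilon)$ for the better model and $(\frac34,\frac18,\frac18)$ for the others. Take $Y_t=(\bar\alpha_t^m)_m$ and $C_t^m(a)=\{y:y_m\ge a\}$ for $a<1$. These sets are fixed and carry no information.

For every model, the expected loss has slope $\Pr(\bar\alpha<a)-\alpha\ge1/4$ on $(0,1)$. Level $0$ is therefore optimal, and any level above $1/2$ costs at least $1/8$ more. At level $0$, the better model has expected loss smaller than the others by $\alpha\varepsilon/2$.

Let $H$ be the number of rounds with $\hat a_t>1/2$. If $\mathbb E_0H\ge\alpha\varepsilon T$, then the regret under $P_0$ is at least $\alpha\varepsilon T/8$.

Suppose instead that $\mathbb E_0H<\alpha\varepsilon T$. The observed bit has the same law under $P_0$ and $P_j$ unless $\hat m_t=j$ and $\hat a_t>1/2$. Each such round contributes at most $kl(\frac18,\frac18-\varepsilon)\le19\varepsilon^2$. Hence

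$$\frac1M\sum_jKL(P_0\|P_j)\le\frac{19\varepsilon^2\,\mathbb E_0H}M\le\frac{19\varepsilon^3\alpha T}M<\frac18.$$

Lemma 5 gives $\omega\le3/4$. The regret against $(j,0)$ under $P_j$, averaged over $j$, is then at least $\frac{\alpha\varepsilon}2\cdot\frac T4$.

In both cases, some fixed sequence has

$$R(T)\ge\frac{\alpha\varepsilon T}8=\frac1{128}\min\big\{\alpha T,\ M^{1/3}(\alpha T)^{2/3}\big\}.\qquad∎$$
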